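# Multiobjective Left-Deep Join Ordering for Tree Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Papadimitriou and Yannakakis showed how to approximate the cost-delay trade-off of a query once its operator tree has been chosen. The known approximation schemes that also choose the join order take time exponential in the number of relations. We remove this exponential dependence in the classical setting of Ibaraki and Kameda: the query graph is a tree, plans are left-deep without Cartesian products, selectivities are independent, and each join is charged in proportion to the intermediate result it receives. For any fixed number of such additive objectives and any fixed $\epsilon>0$, we compute in polynomial time an $\epsilon$-Pareto curve over all join orders and all choices of join implementations. Cardinalities, selectivities and costs may be arbitrary numbers written in binary. We also show that, unless P = NP, the running time cannot be polynomial in $1/\epsilon$, even for two objectives, and that no constant factor is achievable if two objectives may use different cardinalities.

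## 1 Introduction

A query plan consumes several resources, and the plan that is best for one of them is seldom best for the others. Papadimitriou and Yannakakis [PY2] proposed that an optimizer should therefore return an *$\epsilon$-Pareto curve*: a short list of plans that matches every possible plan, in all objectives at once, up to a factor $1+\epsilon$. They computed such curves for a given operator tree with several bids for each operation. They set aside the choice of the tree itself as a hard problem.

That choice, however, determines the sizes of the intermediate results, and with them the cost of every operation. Optimizers that make it under several objectives use dynamic programming over sets of relations [GHK]. Trummer and Koch turned this method into approximation schemes [TK1], whose running time is exponential in the number of relations. Their faster randomized algorithm [TK2] does not guarantee a good curve in polynomial time. For arbitrary query graphs this is to be expected, since even one objective is hard to approximate [CEGY]; see [SK] for recent exponential-time schemes.

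There is one well-known setting in which a single objective is easy. If the query graph is a tree and each join has a fixed cost per incoming tuple, then the best left-deep plan without Cartesian products can be found by sorting on *ranks* [IK, KBZ, MS]. Does this tractability extend to trade-offs? Applying the rank algorithm to weighted sums of $k$ objectives approximates the Pareto curve within a factor of about $k$ (see [BRTV] for the general method). To our knowledge, no better polynomial-time guarantee was known.

We show that the answer is yes. In this setting, for every fixed $k$ and $\epsilon$, an $\epsilon$-Pareto curve over join orders and bids can be computed in polynomial time (Theorem 5). The result cannot be strengthened in two natural ways, unless P = NP. In contrast with a fixed operator tree, there is no scheme polynomial in $1/\epsilon$ (Theorem 1). And the objectives must agree on the sizes of the intermediate results (Theorem 2).

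The difficulty is that a Pareto-optimal plan need not be sorted by any rank. Its intermediate result can grow and shrink over exponentially large ranges, in a deeply nested pattern, so we cannot afford to lose a factor $1+\epsilon$ at each level of nesting. Our main tool is a notion of *stable* plan. Every plan is nearly dominated by a stable one, and a stable plan obeys the rank rule up to a constant factor whenever the result can still be shrunk (Lemma 6). From this we derive a normal form that dynamic programming can search (Theorem 4).

Several ingredients are borrowed. Decomposition by rank comes from scheduling [Si, MS]. Grouping ratios geometrically and shifting the group boundaries follows [SW, HM]. One rounding step is Blackwell's approachability argument [Bl]. The trimming of tables and the grid of budgets are standard [Han, PY1].

Section 2 gives the model and the facts about ranks that we need. Section 3 proves the negative results. Section 4 treats queries in which no join shrinks the result, and Section 5 treats all tree queries.

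## 2 Background

### 2.1 Join Ordering for Tree Queries

The nodes of the query graph are $n$ relations, and its edges are join predicates. The graph is a tree. The join of a connected set of relations has size equal to the product of their cardinalities and of the selectivities of the edges among them. A plan reads one relation and then joins the others one at a time, each through a predicate to a relation already joined. Every such operation has a list of *bids*. A bid for a join is a vector of $k$ nonnegative costs per incoming tuple, such as money, sequential running time, or energy.

We try each relation as the first, and obtain the following `multiobjective join ordering problem`. We are given a rooted tree. Each node $v$ has a rational *factor* $s_v>0$ and a nonempty list of rational bids. The factor of the root is its cardinality. The factor of any other node is its cardinality times the selectivity of the edge to its parent. A *plan* lists the nodes, parents before children, and chooses a bid $c_v$ for each. For a sequence $\sigma=v_1\cdots v_t$ of nodes with bids, put
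$$s(\sigma)=\prod_{i}s_{v_i},\qquad c(\sigma)=\sum_i s_{v_1}\cdots s_{v_{i-1}}\,c_{v_i}.$$
The cost vector of a plan $\pi$ is $c(\pi)$. Note that $c(\sigma\tau)=c(\sigma)+s(\sigma)c(\tau)$.

Plans for forests are defined in the same way. A subset of a forest is *initial* if it is closed under taking parents, and *final* if its complement is initial. A *partial plan* is a plan for an initial set. Two nodes are *unrelated* if neither is an ancestor of the other.

### 2.2 Multiobjective Optimization

An *$\epsilon$-Pareto curve* is a set of plans that contains, for every plan $\pi$, a plan $\pi'$ with $c(\pi')\le(1+\epsilon)c(\pi)$. Vector inequalities are coordinatewise, and a scalar in such an inequality stands for a constant vector.

All sizes and all nonzero costs lie between $2^{-b}$ and $2^b$, for some $b$ polynomial in the input length. In the algorithms we may thus assume that all bids are positive. Indeed, replacing zeros by $\epsilon2^{-3b}/n$ changes a nonzero objective value by a factor of at most $1+\epsilon$, and leaves a zero value far below every nonzero one.

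As in [PY1], we try all budget vectors on a geometric grid of ratio $1+\epsilon$, and scale the objectives so that every budget is 1. It then suffices to solve the following problem:

> If some plan has $c(\pi)\le1$, find a plan with $c(\pi)\le1+O(\epsilon)$.

We assume $\epsilon\le1/10$, and put $W=2k$ and $\eta=\epsilon/(4W)$. A *constant* may depend on $k$ and $\epsilon$. We write $|c|$ for the sum of the coordinates of $c$. Unless a vector is indicated, "cost" and "optimal" refer to this sum.

### 2.3 Ranks

The *rank* of a nonempty sequence is $(s(\sigma)-1)/|c(\sigma)|$. It is at most $\theta$ exactly when
$$\mu_\theta(\sigma)=s(\sigma)-1-\theta|c(\sigma)|$$
is at most 0. Since $\mu_\theta(\sigma\tau)=\mu_\theta(\sigma)+s(\sigma)\mu_\theta(\tau)$, we have two facts that will be used often.

* If we take the shortest nonempty prefix with $\mu_\theta\le0$, then all its suffixes have $\mu_\theta\le0$.
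* If we take the shortest suffix with $\mu_\theta>0$, then all its nonempty prefixes have $\mu_\theta>0$.

The *segments* of a sequence are obtained by repeatedly removing the longest prefix of least rank. They are the edges of the lower convex hull of the points (cost so far, size), so their ranks increase. We rely on the following classical result.

**The rank algorithm [IK, KBZ, MS].** *Give every node its cheapest bid, and define a plan $R$ recursively. For a tree, take the root followed by the plan for the forest below it. For a forest, cut the plans of its trees into segments, and merge the segments in nondecreasing order of rank. Then $R$ is optimal.*

Let $\rho(v)$ be the rank of the first segment of $R$ for the subtree of $v$. The *cluster* $C_\theta(v)$ consists of $v$ and all descendants that can be reached from $v$ by stepping only onto nodes with $\rho\le\theta$.

Negative ranks are more conveniently expressed as prices. Call $\sigma$ *$q$-cheap* if $|c(\sigma)|\le q(1-s(\sigma))$, that is, if $\mu_{-1/q}(\sigma)\le0$. Such a sequence pays at most $q$ per tuple that it eliminates. A concatenation of $q$-cheap sequences is $q$-cheap. The *price* $p(v)$ is $-1/\rho(v)$ if $\rho(v)<0$, and $\infty$ otherwise. We write $C(v,q)=C_{-1/q}(v)$.

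**Lemma 1**

*(a) A nonempty union of clusters $C_\theta(w)$, over unrelated nodes $w$ with $\rho(w)\le\theta$, has an optimal plan of rank at most $\theta$.*

*(b) The price $p(v)$ is the least $q$ for which the subtree of $v$ has a nonempty $q$-cheap partial plan. If $p(v)=\infty$, all its partial plans have $s\ge1$.*

*(c) Let $U$ be the set of nodes in an interval of a plan. Suppose that every edge with exactly one end in $U$ has a lower end of price above $q$. Then $U$ has an optimal plan that is a concatenation of clusters $C(w,q)$, where each $w$ is the root or has $p(w)>q$.*

**Proof.** We first show by induction that, for any forest,

$(*)$ the segments of $R$ of rank at most $\theta$ together make up the clusters $C_\theta(w)$ of the roots $w$ with $\rho(w)\le\theta$, and each other segment is a concatenation of clusters $C_\theta(w)$ with $\rho(w)>\theta$.

Merging preserves $(*)$. When we prepend a root $v$, the plan starts with $C_\theta(v)$. The new first segment absorbs exactly the old segments of rank at most $\rho(v)$. It therefore lies inside $C_\theta(v)$ if $\rho(v)\le\theta$, and contains $C_\theta(v)$ otherwise. This proves $(*)$. Part (a) follows, because a prefix of an optimal plan is optimal for its set of nodes.

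For (b), place beside the subtree of $v$ an isolated node of factor $\xi$ and cost $q(1-\xi)$, where $q<p(v)$. Its rank is $-1/q$, so $R$ runs it first. Compare this with running it after a partial plan $\sigma$, and let $\xi\to0$. We get $q\le|c(\sigma)|+q\,s(\sigma)$ for all $q<p(v)$. If $p(v)$ is finite, it is attained by the first segment.

For (c), note that $C(w,q)\subseteq U$ for every $w\in U$. By (a) and (b), a node has price at most $q$ in the forest $U$ exactly when it does in the whole tree. Now apply $(*)$ to $U$. If $U$ contains the root, it is a tree, and its plan $R$ starts with the cluster of the root. □

All of this also holds when $|c|$ is replaced by $\lambda\cdot c$, for a positive vector $\lambda$. We then speak of $\lambda$-prices, $\lambda$-clusters and $\lambda$-optimal plans. If $\lambda\ge1$, then by (b) the $\lambda$-price of a node is at least its price.

Finally, we record the effect of separating two interleaved sequences $A$ and $B$. Suppose the interleaving starts at size 1. Let $\alpha_j$ be the cost of $j\in A$ when $A$ is run alone, and let $h_j$ be the product of the factors of the nodes of $B$ before $j$. Define $\beta_i$ and $u_i$ for $i\in B$ symmetrically. Replacing the interleaving by $AB$ changes the costs as follows:
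$$h_j\alpha_j\ \longrightarrow\ \alpha_j,\qquad u_i\beta_i\ \longrightarrow\ s(A)\beta_i. \tag{1}$$
Suppose further that the interleaving begins with a node of $B$, that all suffixes of $A$ have $\mu_\theta\le0$, and that all nonempty prefixes of $B$ have $\mu_{\theta'}>0$. Then
$$s(A)-u_i\le\theta\sum_{j\text{ after }i}\alpha_j,\qquad h_j-1>\theta'\sum_{i\text{ before }j}\beta_i. \tag{2}$$

## 3 What Is Out of Reach

In both reductions we prescribe the first relation, by making it prohibitively expensive to read any other relation first. The root has factor 1 and cost 0.

**Theorem 1** *Unless P = NP, no algorithm computes an $\epsilon$-Pareto curve of the* `multiobjective join ordering problem` *in time polynomial in the input length and $1/\epsilon$. This holds for two objectives and one bid per node.*

**Proof.** Given a family of four-element sets, it is NP-hard to decide whether some subset meets each of them in exactly two elements [Sch]. Form the incidence matrix, with the elements as rows. Double the number of rows by adding zero rows, and then add the complement of every column. We obtain a $2g\times d$ zero-one matrix $(a_{ie})$ with equal row sums. The question is now whether some $g$ rows contain exactly half the ones of every column.

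Let $U=2g+1$. For each row $i$, hang a path of nodes $(i,1),\dots,(i,d+1)$ from the root. Give them positive *lengths* $\ell$ whose partial sums along the path are
$$f_{ie}=U(2e+a_{ie})+1\quad(e\le d),\qquad f_{i,d+1}=U(2d+2).$$
Hang one more leaf $z$, of length 1, from the root. Given an order, let $S_v$ be the total length before $v$. Put
$$\tau=gU(2d+2),\qquad A=\sum_{v=(i,e)}(d+1-e)\,\ell_vS_v .$$
A partly executed path contributes 1 modulo $U$ to $S_z$, and there are fewer than $U$ paths. Hence $S_z=\tau$ exactly when the nodes between the root and $z$ form $g$ whole paths.

Fix such a set $I$ of paths. Let $F_e=\sum_{i\in I}f_{ie}$ and $G_e=\sum_{i\notin I}f_{ie}$. For $e\le d$, the sum of $\ell_v(S_v+\ell_v/2)$ over the nodes with second index at most $e$ is at least
$$F_e^2/2+(\tau+1)G_e+G_e^2/2 .$$
Equality holds for all $e$ if each side of $z$ is sorted by second index. Neither $F_e+G_e$ nor $\sum_eG_e$ depends on $I$. So the least value of $A$ for this $I$ is $A^*+\frac14\sum_e(F_e-G_e)^2$, where $A^*$ is easily computed. The answer is therefore yes if and only if some order has $S_z=\tau$ and $A\le\lfloor A^*\rfloor$.

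The sum $Z=\sum_v\ell_vS_v$ is the same for all orders. Let $B$ be a polynomially bounded integer larger than $|A^*|+1$ plus any possible value of $A$. The two conditions above are equivalent to
$$A+BS_z\le\lfloor A^*\rfloor+B\tau,\qquad A+B\sum_{v\ne z}\ell_vS_v\le\lfloor A^*\rfloor+B(Z-\tau).$$
Write the left sides as $\sum_vc_{v,j}S_v$ for $j=1,2$. The coefficients are polynomially bounded nonnegative integers, and we take them as the bids.

Let $E=\max_j\sum_vc_{v,j}$, $P=\sum_v\ell_v$ and $\xi=1/(2EP^2)$, and set $s_v=1+\xi\ell_v$. The size before $v$ lies between $1+\xi S_v$ and $1+\xi S_v+\xi^2P^2$. Thus objective $j$ equals
$$\sum_vc_{v,j}+\xi\Big(\sum_vc_{v,j}S_v+r_j\Big),\qquad 0\le r_j\le\tfrac12,$$
and is at most $3E$. With $\epsilon=\xi/(7E)$, an $\epsilon$-Pareto curve contains an order satisfying both inequalities whenever one exists. □

One might also let each objective have its own factors, to hedge between two estimates of the selectivities. This makes the problem much harder.

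**Theorem 2** *If two objectives may have different factors, then for every constant $d$ it is NP-hard to approximate the Pareto curve within a factor $2^{n^d}$, where $n$ is the number of relations. This holds for star queries.*

**Proof.** Take an instance of `3-partition` in unary [GJ], asking for $g$ groups of sum $t$. Create a leaf for each number $a$, and $g$ further leaves with $a=-t$. Let $B=n2^{n^d}+1$. A leaf has unit costs, factor $B^a$ in the first objective, and factor $B^{-a}$ in the second.

A partition exists exactly when some order keeps all partial sums in $[0,t]$. Such an order has cost vector at most $(nB^t,n)$. Every other order has first cost at least $B^{t+1}$ or second cost at least $B$. □

## 4 Queries That Only Grow

We begin with the dynamic program used in both of our algorithms. Fix a preorder of the tree. An *item* is a connected set of nodes, and items are ordered by the preorder of their top nodes.

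Borrowing a term from [PY2], we define an *$m$-stride plan* of a forest. It partitions the forest into items, chooses a plan for each item, and assigns the items to strides $1,\dots,m$, with stride numbers nondecreasing down the forest. The strides are run in order, and within a stride the items are run in preorder. The *signature* of the plan consists of the pair $(s,c)$ of each stride. An empty stride has the pair $(1,0)$.

**Lemma 2** *Suppose we are given a forest, a family of items with a list of plans for each, and $\zeta>0$. For fixed $m$ and $k$, we can compute a list of $m$-stride plans with the following property. For every $m$-stride plan built from the given plans, some listed plan has a signature at most $e^\zeta$ times as large. The time is polynomial in the input and $1/\zeta$. The length of the list is polynomial in $n$, $b$ and $1/\zeta$.*

**Proof.** For each node $v$ and stride $j$, we build a table for the subtree of $v$ that uses only strides $j,\dots,m$. Choose an item with top $v$, one of its plans, and a stride $j'\ge j$. Then take the subtrees hanging from the item in preorder, and append their tables for $j'$ one at a time. Appending acts on each stride by
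$$(s,c),\ (s',c')\ \mapsto\ (ss',\ c+sc').$$
The trees of the forest are combined in the same way.

After each operation, keep one plan in each cell of a geometric grid of ratio $e^\xi$ on the signatures, treating zero as a separate value. Any one plan undergoes at most $n$ appendings and $2n$ trimmings. The logarithmic error in its factors is therefore at most $2n\xi$. The largest logarithmic error in its costs grows by at most $2n\xi$ per appending and $\xi$ per trimming. So $\xi=\zeta/(4n^2)$ suffices. □

Few strides are needed wherever the size varies little.

**Lemma 3** *Suppose an interval of a plan is a concatenation of items with $\sum|\ln s|\le V$. It can be rearranged into at most $1+2V/\eta$ strides, increasing the cost vector of each item by a factor of at most $e^\eta$.*

**Proof.** Cut it greedily into groups, each either a single item or of total $\sum|\ln s|\le\eta$. Any two consecutive groups have total above $\eta$. Sort each group in preorder. □

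For the rest of this section, every node other than the root has factor at least 1. Let $R$ be the plan given by the rank algorithm for the forest below the root.

Let $\sigma$ be a subsequence of a plan for this forest, and let $T_v$ be the size before $v$ in that plan. The product of the factors outside $\sigma$ never decreases along the plan. Summation by parts therefore shows that
$$\sum_{v\in\sigma}T_v\,\mu_\theta(v)\ \text{ is a nonnegative combination of the values of }\mu_\theta\text{ on suffixes of }\sigma. \tag{3}$$

**Lemma 4** *Let $\theta>0$, and delete from the forest the segments of $R$ of rank at most $\theta$. Every initial set $E$ of the remaining forest has a plan of cost at most $s(E)/\theta$.*

**Proof.** The remaining part $R'$ of $R$ is optimal, and its nonempty prefixes have $\mu_\theta>0$. It suffices to show that the nonempty prefixes of its restriction to $E$ also have $\mu_\theta>0$.

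If not, let $A$ be the shortest one with $\mu_\theta\le0$. Consider the prefix of $R'$ that ends where $A$ ends, and let $B$ consist of its other nodes. All suffixes of $A$ have $\mu_\theta\le0$. So by (3), some suffix of $B$ has $\mu_\theta>0$. Take the shortest such suffix $B'$, and move the nodes of $A$ that follow its first node ahead of $B'$. This is legal, because $A$ is initial. By (1) and (2) with $\theta'=\theta$, the cost strictly decreases, a contradiction. □

**Theorem 3** *Suppose all nodes other than the root have factor at least 1. For fixed $k$ and $\epsilon$, we can compute in polynomial time a list that contains, for every plan $\pi$ with $|c(\pi)|\le W$, a plan with cost vector at most $(1+\epsilon)(c(\pi)+2\epsilon)$.*

**Proof.** Let $J=\lceil\eta^{-2}\rceil$. For each residue class modulo $J$, take the thresholds $\theta=2^i$ with $i$ in that class. The segments of $R$ with rank in $(\theta,2^J\theta]$ form a *window*. The root forms a window of its own, and so does the segment of rank 0, if there is one.

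We run the windows in order, so each starts at a known size. Apply Lemma 2 to each window, with single nodes as items. In every listed plan, replace the first stride by an optimal plan for its nodes. Then add up the lists of the windows, trimming on a geometric grid. The grids can be chosen so that all trimming together loses a factor of at most $1+\epsilon$.

For the analysis, let $\Delta_v$ be the increase in size caused by $v$ in $\pi$, and let $\bar\rho(v)$ be the rank of the segment of $R$ containing $v$. Take a segment of rank $\theta>0$, in the order in which $\pi$ runs it. By $(*)$, each of its suffixes is a union of clusters as in Lemma 1(a). It costs at least as much as their optimal plan, so it has $\mu_\theta\le0$. Applying (3) and summing over the segments gives
$$\sum_{v:\ \bar\rho(v)>0}\Delta_v/\bar\rho(v)\le W. \tag{4}$$
Nodes with $\bar\rho(v)=0$ have factor 1, and so $\Delta_v=0$.

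Consider a window $G$ with lower threshold $\theta$, ordered as in $\pi$. Let $u$ be the product of the factors in earlier windows, and let $u_v$ be the part of this product that $\pi$ has applied before $v$. We single out two prefixes of $G$.

* $E_1$ consists of the nodes with $u_v<(1-\eta)u$. If it is nonempty, the nodes of earlier windows that follow it in $\pi$ increase the size by at least $\eta u\,s(E_1)$ in total. Hence
$$u\,s(E_1)/\theta\le\frac1{\eta\theta}\sum_{\bar\rho(v)\le\theta}\Delta_v .$$
By (4), the right sides sum to at most $2W/\eta$ over all powers of two $\theta$. So for some residue class they sum to at most $2W/(\eta J)\le2\eta W$. Fix this class.

* $E_2$ is the longest prefix with $s(E_2)\le\eta2^{-J}s(G)$, or is empty if there is none. If it is nonempty, then $s(G)\ge2$, and
$$u\,s(E_2)/\theta\le2\eta\cdot\frac{u\,(s(G)-1)}{2^J\theta}.$$
The fraction is at most the cost of $G$ when $R$ is run after the root. These bounds sum to at most $2\eta W$.

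Make the longer of $E_1$ and $E_2$ the first stride, and the next node the second stride. The remaining nodes have $\sum\ln s\le\ln(2^J/\eta)$, so Lemma 3 puts them into a constant number of strides. Every node outside the first stride pays at most $e^\eta/(1-\eta)\le1+4\eta$ times what it paid in $\pi$. In the two special windows, we put all nodes in the second stride, which increases no cost.

Lemma 2 finds a plan with nearly this signature. Its first stride is empty if ours is. Otherwise its first stride is an initial set whose factor is at most $e^\zeta$ times ours, and Lemma 4 bounds its optimal cost. Apart from trimming, the total loss is at most $8\eta W=2\epsilon$. □

## 5 All Tree Queries

Delete every edge whose lower end has infinite price, and call the resulting components *basins*. Each basin is a cluster $C(v,q)$ for large $q$. By Lemma 1(b), every basin except that of the root has factor at least 1. We will show that the basins can be run without interruption, so that Theorem 3 can arrange them. The main work is to find the plans inside the basins.

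We use the constants
$$K=1+k/\epsilon,\qquad \Gamma=5K^4,\qquad \gamma=\epsilon^2/(4W),\qquad L=\lceil1+1/\gamma\rceil,$$
$$\delta=\gamma/L^2,\qquad H=W/\delta,\qquad M=\Gamma H,\qquad \Lambda=\Gamma M,\qquad N=\lceil H+KMW/\epsilon\rceil .$$

Let $\mathcal C$ be the family of all $\lambda$-clusters with $\lambda\in\{1,\dots,L\}^k$. It has at most $L^kn^2$ members, and includes the single nodes. For each member of $\mathcal C$ and each such $\lambda$, fix one $\lambda$-optimal plan. These plans, together with all one-node plans, are the *base plans*.

A plan for a member of $\mathcal C$ is *$m$-nested* if it is a base plan, or if it is an $m$-stride plan whose items are smaller members of $\mathcal C$ with $m$-nested plans.

**Theorem 4** *There is a constant $m=2^{(k/\epsilon)^{O(1)}}$ with the following property. If some plan has cost vector at most 1, then some plan with cost vector at most $1+4\epsilon$ is a concatenation of $m$-nested plans of the basins.*

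### 5.1 Stable Plans

Fix a plan $\pi=v_1\cdots v_n$ that minimizes
$$\max_jc_j(\pi)+(\epsilon/k)\,|c(\pi)|.$$
Under the hypothesis of Theorem 4, $c(\pi)\le1+\epsilon$. By minimality, $\pi$ is *stable* in the following sense:
$$\text{if a plan has cost vector }c(\pi)+x-y\text{ with }x,y\ge0,\text{ then }|y|\le K|x|. \tag{5}$$

**Lemma 5** *Split an interval of $\pi$ into subsequences $A$ and $B$, so that it ends with a node of $A$ and no node of $B$ is an ancestor of a node of $A$. If all suffixes of $A$ are $q$-cheap, then all suffixes of $B$ are $Kq$-cheap, and the interval is $K^2q$-cheap.*

**Proof.** Suppose $B'$ is the shortest suffix of $B$ that is not $Kq$-cheap. Let $A'$ be the part of $A$ after the first node of $B'$, and move $A'$ ahead of $B'$. Use (1) and (2) for $A'$ and $B'$, with $\theta=-1/q$ and $\theta'=-1/(Kq)$. Let $Z>0$ be the sum of $\beta_i\alpha_j$ over the pairs with $i$ before $j$.

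In units of the size at the start of $B'$, no node of $B'$ pays more, and together they save at least $Z/q$. The increases at nodes of $A'$ total less than $Z/(Kq)$. This contradicts (5).

It follows that $AB$ is $Kq$-cheap. By (5) again, the interval costs at most $K$ times as much as $AB$. □

In particular, *if all nonempty suffixes of $A$ have $s<1$, then so do all nonempty suffixes of $B$*: take $q$ large enough.

Our basic modification of a plan is a *flush*. Let $F$ be a final subset of $C(v,q)$, where $v\notin F$ or $p(v)\le q$. Then $F$ is a union of clusters $C(w,q)$ with unrelated tops of price at most $q$. Suppose that at some moment the parents of these tops have been run, and no node of $F$ has. To flush $F$ is to run these clusters at that moment, in preorder, by their optimal base plans.

By Lemma 1(a), the flushed sequence is $q$-cheap. A node that it overtakes has its cost multiplied by the factor of a final subset of $F$, which is at most 1. So a flush at size $T$ adds at most $qT(1-s(F))$ in cost, and increases the cost of no node outside $F$.

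Let $T_t$ and $X_t$ be the size and the accumulated cost after $t$ steps of $\pi$. We write $(t,t']$ for the interval $v_{t+1}\cdots v_{t'}$. A node is *available* at time $t$ if its parent has been run and it has not. For $0<t<n$, define the *going price*
$$\varphi(t)=\min\Big\{\frac{X_y-X_t}{T_t-T_y}\ :\ y>t,\ T_y<T_t\Big\}.$$
The minimum of the empty set is $\infty$, and we set $\varphi(0)=\varphi(n)=\infty$.

**Lemma 6** *Let $0<t<n$. Then*

*(a) $p(v_{t+1})\le K\varphi(t)$;*

*(b) $\varphi(t)\le4K^3p(w)$ for every node $w$ available at time $t$;*

*(c) if $y$ is the first time after $t$ with $T_y<T_t$, then $(t,y]$ lies in the subtree of $v_{t+1}$.*

**Proof.** (a) Let $q=\varphi(t)<\infty$, and take a nonempty $q$-cheap interval starting at $t$. Split it into the nodes $B$ in the subtree of $v_{t+1}$ and the other nodes $A$. Apply the rank algorithm to $A$ and $B$, viewed as two paths. Their optimal interleaving is $q$-cheap, so one of them has a nonempty $q$-cheap prefix.

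If $B$ does, Lemma 1(b) gives the claim. Otherwise, end the interval where the shortest such prefix of $A$ ends. By Lemma 5, the part of $B$ in this interval is $Kq$-cheap. It contains $v_{t+1}$, so Lemma 1(b) again applies.

(b) Let $q=p(w)<\infty$, $F=C(w,q)$ and $D=1-s(F)>0$. Measure sizes and costs in units of $T_t$. Let $y$ be the first time at which the executed part of $F$ has factor at most $1-D/2$. Split $(t,y]$ into the nodes $A$ in $F$ and the other nodes $B$.

Flushing $F$ at time $t$ costs at most $qD$. It removes the old cost of $A$, and multiplies the cost of each node of $B$ by at most $(1-D)/(1-D/2)\le1-D/2$. So (5) gives
$$(\text{cost of }A\text{ in }\pi)+\tfrac D2\,(\text{cost of }B\text{ in }\pi)\le KqD .$$
In particular $X_y-X_t\le2Kq$. If $s(B)\le1/2$, then $T_y\le1/2$, and $\varphi(t)\le4Kq$.

Now suppose $s(B)>1/2$. By the choice of $y$, all nonempty suffixes of $A$ have $s<1$, and hence so do those of $B$. Every prefix of $B$ therefore has factor above $1/2$. It follows that
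$$|c(A)|\le2KqD\le4Kq(1-s(A)).$$
Apply Lemma 5 to the shortest nonempty $4Kq$-cheap prefix of $A$. We get a nonempty $4K^3q$-cheap interval starting at $t$.

(c) Cut $(t,y]$ into maximal runs inside and outside the subtree. Adjacent runs are unrelated. If a run with $s\ge1$ preceded a run with $s<1$, swapping them would lower the cost of the first without raising that of the second, contrary to (5). The last run has $s<1$, so all runs do. By the choice of $y$, the first run is then the whole interval. □

By (a) and (b), $\varphi(t)$ is finite exactly when a node of finite price is available, and in that case $\pi$ runs such a node next. Hence *the times with $\varphi=\infty$ cut $\pi$ into the basins*.

### 5.2 Heavy Pieces

The times with $\varphi(t)\ge q$ cut $\pi$ into intervals, which we call *$q$-pieces*. They become coarser as $q$ grows. If $(a,b]$ is a $q$-piece, then
$$X_b-X_y<q\,(T_y-T_b)\qquad\text{for }a<y<b. \tag{6}$$
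To see this, note that a time $t>0$ has $\varphi(t)\ge q$ exactly when $X+qT$ never later falls below its value at $t$. The minimum of $X+qT$ over $[y,n]$ is therefore attained at $b$, and not at $y$.

Call a piece *heavy* if it costs at least $\delta$, and *light* otherwise. The next lemma turns a heavy piece into a cluster. The charge for this falls on the part of the plan just after the piece, which is what keeps errors from compounding over the levels of nesting.

**Lemma 7** *Let $(a,b]$ be a heavy $q$-piece, inside the $\Lambda q$-piece $(a',b']$. There is a time $a^*$ with $a'\le a^*\le a$ and $\varphi(a^*)\ge q$ such that the cluster $C(v_{a^*+1},KMq)$ consists of $(a^*,b]$ and a subset $F$ of $(b,b']$. Flushing $F$ at time $b$ adds cost at most $KM(X_{b'}-X_b)$.*

**Proof.** Let $a_1$ and $a_2$ be the last times up to $a$ with $\varphi\ge\Gamma q$ and $\varphi\ge Mq$, respectively. Then $a'\le a_2\le a_1\le a$. We first find $a^*\in[a_2,a_1]$ with $\varphi(a^*)\ge\Gamma q$ such that $(a^*,b]$ lies in the subtree of $r=v_{a^*+1}$.

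If $\varphi(a_2)=\infty$, take $a^*=a_2$. Then $(a^*,b]$ is a prefix of a basin.

Otherwise, let $a^*$ minimize $T$ on $[a_2,a_1]$. Any drop below $T_{a^*}$ occurs after $a_1$. Measured from $a_1$, the drop is at least as large and costs no more. Hence $\Gamma q\le\varphi(a^*)<\infty$.

Let $(a_1,b_1]$ be the $\Gamma q$-piece containing $(a,b]$. For $a_1<y\le a$, inequality (6) and the bound $\varphi(a_2)\ge Mq$ give
$$T_y-T_{b_1}>\frac{\delta}{\Gamma q}=\frac W{Mq}\ge T_{a_2}-T_{b_1}.$$
So $T_y\ge T_{a^*}$ throughout $[a^*,a]$. By Lemma 6(c), $(a^*,a+1]$ lies in the subtree of $r$.

Suppose that the first node after $r$ outside this subtree is $v_{y+1}$, with $a<y<b$. It was already available at time $a^*$. Lemma 6(a,b) then gives $\varphi(a^*)\le4K^4\varphi(y)<\Gamma q$, a contradiction. Thus $a^*$ is as required.

All times strictly between $a^*$ and $b$ have $\varphi<Mq$. By Lemma 6(a), $(a^*,b]$ lies in $C(r,KMq)$. Let $F$ be the rest of this cluster. By Lemma 6(b), no node of price at most $KMq$ is available at time $b'$, so $F\subseteq(b,b']$.

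If $F$ is nonempty, let $y$ be the time at which $\pi$ completes it. Every nonempty suffix of $F$, in the order of $\pi$, has $s<1$. By Lemma 5, the other nodes of $(b,y]$ have total factor at most 1. Thus $T_y\le T_b\,s(F)$, and
$$X_{b'}-X_b\ \ge\ q\,(T_b-T_y)\ \ge\ q\,T_b(1-s(F)).$$
The flush adds at most $KM$ times the last quantity. □

### 5.3 The Normal Form

**Proof of Theorem 4.** We modify $\pi$ in three steps, each adding at most $\epsilon$ to every objective. The total cost stays below $W$ throughout. Pieces and going prices always refer to the original plan $\pi$.

*Step 1: turning heavy pieces into clusters.* Let $q_i=\Lambda^i$, and call the $q_i$-pieces *level $i$*. The heavy pieces of all levels form a forest under inclusion, and at most $H$ of them are pairwise disjoint. So there are at most $H$ levels $i$ at which two heavy pieces share a piece of level $i+1$. Call these levels *bad*.

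Let $Y_i$ be the total cost of the heavy pieces of level $i$. It is nondecreasing in $i$, and at most $W$. At least $N-H$ residue classes modulo $N$ contain no bad level. For one of them,
$$KM\sum_{i\text{ in the class}}(Y_{i+1}-Y_i)\le\frac{KMW}{N-H}\le\epsilon .$$
Select the levels of this class in a finite range. Start so low that the pieces of the next level are single nodes, and end so high that the pieces are the basins.

Apply Lemma 7 to every heavy piece of every selected level. Call the resulting cluster a *block* of that level, and perform its flush.

A flush at level $i$ rearranges only the interval $(b,b']$. This interval lies in a heavy piece of level $i+1$, and it meets no heavy piece of level $i$, since $i$ is not bad. The intervals of different flushes are therefore disjoint, and the flushes do not interact. The flushes of level $i$ add at most $KM(Y_{i+1}-Y_i)$, so together they add at most $\epsilon$.

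Each block is now run without interruption. Blocks of the same level are disjoint. Below the top level, each block of level $i$ lies in a block of level $i+N$, and we call it a *child* of that block. The bottom blocks are single nodes, and the top blocks are the heavy basins.

A block of level $i+N$ is a concatenation of three kinds of parts:

* at most $H$ child blocks;
* the clusters of its own flush;
* *remnants*, which are light pieces of level $i$, less any nodes taken by the flush of a child.

Each remnant costs less than $\delta$, since flushes do not harm the nodes they overtake. We also count the light basins as remnants.

Put $q'=q_i/\Gamma$. We claim that an edge with exactly one end in a remnant of this block has a lower end of price above $q'$. If the two ends lie in different $q_i$-pieces, then the lower end is available at a boundary between pieces, and Lemma 6(b) applies. Otherwise the upper end was flushed into a child block and the lower end was not. The price of the lower end then exceeds $KMq_i$.

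*Step 2: sorting the remnants.* We replace each remnant by a $\lambda$-optimal plan for its nodes, with its own $\lambda\in\{1,\dots,L\}^k$. This changes no size outside the remnant. For a light basin we use its base plan. For any other remnant, the claim above and Lemma 1(c) let us use a concatenation of base plans of $\lambda$-clusters. The top of each of these clusters is the root of the query or has $\lambda$-price above $q'$.

We choose the weights one remnant at a time. Let $d$ be the total change in the cost vector so far in this step, and let $d^+$ be its positive part. Put
$$\lambda_j=1+\lfloor d_j^+/\gamma\rfloor .$$
This is at most $L$ as long as the Euclidean norm $\|d^+\|$ is at most $\epsilon$. Let $y$ and $z$ be the old and new contributions of the remnant to the cost vector. Then $\lambda\cdot z\le\lambda\cdot y$, which gives
$$d^+\cdot(z-y)\le\gamma|y|,\qquad |z|\le L|y| .$$
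Since $|y|<\delta=\gamma/L^2$,
$$\|(d+z-y)^+\|^2\le\|d^++z-y\|^2\le\|d^+\|^2+2\gamma|y|+2L^2|y|^2\le\|d^+\|^2+4\gamma|y| .$$
The remnants are disjoint, so $\|d^+\|^2\le4\gamma W=\epsilon^2$ at all times.

*Step 3: forming strides.* We treat the blocks above the bottom level from the top down. Consider a block $C(r,Q)$ of level $i+N$, where $Q=KMq_{i+N}$. It is now a sequence of items, each a child block or a cluster with a base plan. By a *boundary* we mean the end of an item.

The top of every item but the first has price or $\lambda$-price above $q'$. For the clusters of Step 2 this was noted above. For child blocks and flushed clusters it follows from Lemma 6(b), since their tops are available at times with $\varphi\ge q_i$. By Lemma 1(b), such an item lowers the size by at most $L/q'$ times its cost.

The nodes after a boundary form a final subset of the block that avoids $r$, so their factor is at most 1. The increases in size after a boundary therefore total no more than the decreases. Writing $\Delta T$ for the change in size across an item, we get
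$$\sum_{\text{items after a boundary}}|\Delta T|\ \le\ \frac{2L}{q'}\cdot(\text{cost of these items}). \tag{7}$$

To bound the variation of $\ln T$, we must keep the size from getting too small. Let $y_0$ be the end of the last child block, or of the first item if there are no children. Let $x$ be the cost of the items after $y_0$.

* If some boundary before $y_0$ has size at most $\eta\delta/Q$, flush the rest of the block at the first such boundary.
* Otherwise, flush the rest at the first boundary from $y_0$ on with size at most $\eta x/Q$, if there is one.

Child blocks swallowed by such a flush are discarded and are not treated further.

A flush of the first kind adds at most $\eta\delta$ and discards a child block. The discarded children are disjoint, and each contains a heavy piece, so this happens at most $H$ times in all. A flush of the second kind adds at most $\eta x$, and the items counted in $x$ are disjoint for different blocks. These flushes add at most $2\eta W$ in total.

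The new flush, if any, becomes the last stride. Among the retained items, give the first, the last, and each child block a stride of its own. Every other retained item has sizes above $\eta\delta/Q$ at both ends if it precedes $y_0$, and above $\eta x/Q$ if it follows $y_0$. By (7), these items satisfy
$$\sum|\ln s|\ \le\ \frac{2LQ}{\eta q'}\Big(\frac W\delta+1\Big).$$
This is a constant, because $Q/q'=KM\Gamma\Lambda^N$.

Apply Lemma 3 to each of the at most $H+1$ intervals formed by these items. The block becomes an $m$-stride plan with $m=2^{(k/\epsilon)^{O(1)}}$. Every retained child block starts at exactly the same size as before. Hence each node suffers the factor $e^\eta\le1+2\eta$ at most once, however deep the nesting. This adds at most $2\eta W$, and Step 3 as a whole adds at most $4\eta W=\epsilon$.

A block with a single item inherits the plan of that item. In any other block, the items are smaller members of $\mathcal C$. By induction from the bottom, all surviving blocks have $m$-nested plans, and hence so do all basins. □

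### 5.4 The Algorithm

The algorithm does not need to know the stable plan, its pieces, or the selected levels. It searches all nested plans.

**Theorem 5** *For every fixed $k$ and $\epsilon>0$, there is a deterministic polynomial-time algorithm that computes an $\epsilon$-Pareto curve of the* `multiobjective join ordering problem`, *that is, of the left-deep plans without Cartesian products of a tree query under $k$ additive per-tuple costs.*

**Proof.** For each first relation and each budget vector on the grid, scale the objectives and proceed as follows.

1. Compute $\mathcal C$ and the base plans with the rank algorithm.
2. Process the members $S$ of $\mathcal C$ by increasing size. The list for $S$ consists of its base plans and the output of Lemma 2, applied to $S$. The items are the members of $\mathcal C$ properly contained in $S$, with their lists, and $\zeta=\ln(1+\epsilon)/(mn)$.
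3. Contract each basin to one node, whose bids are the cost vectors of the plans in its list. Apply Theorem 3 to the contracted tree, and output the resulting plans.

The bound on list length in Lemma 2 does not depend on the lengths of the input lists, so the whole computation takes polynomial time.

We claim that the list for $S$ matches the cost vector of every $m$-nested plan of $S$ within a factor $e^{m\zeta|S|}$. By induction, replace the plan of each item by a listed one. This changes no factor, and loses at most $e^{m\zeta(|S|-1)}$ in cost. Lemma 2 then loses at most another $e^{m\zeta}$, since each term in the cost of an $m$-stride plan is a product of at most $m$ entries of its signature.

Now suppose that some plan meets the budget. By Theorem 4 and the claim, the contracted tree has a plan with cost vector at most $(1+\epsilon)(1+4\epsilon)\le1+6\epsilon$. Theorem 3 returns a plan with cost vector at most $(1+\epsilon)(1+8\epsilon)\le1+10\epsilon$. The reductions of Section 2.2 and a rescaling of $\epsilon$ complete the proof. □

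## 6 Conclusion

In the Ibaraki–Kameda setting, the join order can be optimized together with the bids, and the trade-off among any fixed number of objectives can be approximated to any fixed accuracy in polynomial time. The degree of our polynomial is $2^{(k/\epsilon)^{O(1)}}$, so the result establishes tractability but does not give a practical optimizer. Theorem 1 leaves open whether the degree can be made independent of $\epsilon$.

Our proof uses the fact that every charge is proportional to the size of the incoming result. It does not cover bushy plans, bids with differing flat fees, delays determined by the slowest operator in a pipeline, or shipping costs that depend on the sites of consecutive joins. The last of these is part of the distributed model of [PY2], and combining it with join ordering is a natural next problem.
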